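\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newenvironment{Proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}

\begin{document}
\title{Limitations on approximation by neural networks\\ with unrestricted parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We establish Carl's type inequalities for deep and shallow ReLU networks with no bound on the weights and biases. They hold for every bounded convex set $\cK$, in the uniform norm, in every Banach function lattice, and in first order Sobolev norms. In the uniform norm, if networks of fixed width and depth $n$ approximate $\cK$ with error $O(n^{-\rho})$, $\rho>1$, then the entropy numbers of $\cK$ decay with exponent $\min\{\rho/2,\rho-1\}$, and this exponent is sharp. For $\rho>2$ there is no logarithmic loss.

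\noindent{\bf AMS subject classification:} 41A46, 41A65, 68T07

\noindent{\bf Key words:} entropy numbers, neural networks, Carl's inequality, cuttings
\end{abstract}

\section{Introduction}
The entropy numbers $\epsilon_k(\cK)_X$ are known for many model classes $\cK$, so it is useful to be able to read off from them how well neural networks (NNs) can approximate $\cK$. Petrova and Wojtaszczyk \cite{PW1} did this for networks with bounded parameters. Their main result says that if $\epsilon_k(\cK)_X\gtrsim k^{-\alpha}$, then networks of fixed width and depth $n$, with parameters bounded by $w(n)$, have error at least $c[n^2(1+\log_2w(n))]^{-\alpha}$ on $\cK$. This estimate deteriorates as $w$ grows, and it says nothing about the set of all outputs of the network. In this paper we remove $w$.

We consider convex classes $\cK$, continuous piecewise linear activation functions, and norms which we call local. The uniform norm, all lattice norms and the $W^1_p$ norms are local. Each local norm comes with an index $\theta\in[0,1]$. The value $\theta=1$ is always admissible, and $\theta=1-1/p$ is admissible for $L_p$ and $W^1_p$. Let $\Sigma_n$ be the set of outputs of the deep network (DNN) of fixed width and depth $n$, and $\Xi_W$ that of the shallow network (SNN) of width $W$, both with arbitrary real parameters. We prove, for instance, that if $\epsilon_k(\cK)_X\asymp k^{-\alpha}[\log_2k]^\beta$ with $\alpha>\theta$, then the errors of approximation satisfy
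\begin{equation}\label{intro1}
E(\cK,\Sigma_n)_X\gtrsim n^{-2\alpha}[\log_2n]^\beta,\qquad
E(\cK,\Xi_W)_X\gtrsim W^{-\alpha}[\log_2W]^{\beta-\alpha}.
\end{equation}
This is a case of Theorem \ref{lower}, which treats every width and depth. If only the lower estimate for $\epsilon_k(\cK)_X$ is known, then \eqref{intro1} holds for infinitely many $n$ and $W$, see Corollary \ref{fast}. Table \ref{T1} gives a comparison with \cite{PW1}.

\begin{table}[h]
\centering
\begin{tabular}{||l|l|c|c||}
\hline
Network & Parameter bound & Lower bound in \cite{PW1} & Theorem \ref{lower}\\
\hline\hline
deep & $Cn^\delta$, $\delta>0$ & $n^{-2\alpha}[\log_2n]^{-\alpha}$ & $n^{-2\alpha}$\\
deep & $C2^{cn^\nu}$, $\nu>0$ & $n^{-(2+\nu)\alpha}$ & $n^{-2\alpha}$\\
deep & none & none & $n^{-2\alpha}$\\
\hline
shallow & $C2^{cW^\nu}$, $\nu>0$ & $W^{-(1+\nu)\alpha}$ & $[W\log_2W]^{-\alpha}$\\
shallow & none & none & $[W\log_2W]^{-\alpha}$\\
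\hline
\end{tabular}
\caption{Convex $\cK\subset C([0,1]^d)$ with $\epsilon_k(\cK)\asymp k^{-\alpha}$, $\alpha>1$.}\label{T1}
\end{table}

We also determine what an approximation rate implies about entropy. For every bounded convex $\cK$,
\begin{equation}\label{intro2}
E(\cK,\Sigma_n)_X\lesssim n^{-\rho}\quad\Rightarrow\quad
\epsilon_k(\cK)_X\lesssim
\begin{cases}
k^{-\rho/2},&\rho>2\theta,\\
k^{-(\rho-\theta)}[\log_2k]^{1+\theta},&\theta<\rho<2\theta,
\end{cases}
\end{equation}
and the logarithm can be omitted in $L_p$, $p<\infty$, see Corollary \ref{fast} and Theorem \ref{slow}. In the uniform norm and in $L_p$ both exponents are sharp, and a rate $\rho\le\theta$ implies no rate of decay of the entropy numbers. Our setting is narrower than that of \cite{PW1} in three respects: the class, the norm and the activation function. Remark \ref{needed} shows that none of the three restrictions can be dropped once the parameters are unbounded.

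The approach of \cite{PW1}, extended to all widths and depths in \cite{PW2}, covers the whole set of network outputs. By a result of Ou and B\"olcskei \cite{OB}, the entropy of that set does grow like $\log w$. Without a parameter bound, its entropy in the uniform norm is infinite even after the outputs are truncated, see for example \cite{N}. Lower bounds for unrestricted parameters have therefore relied on the VC dimension and its variants. For Sobolev and Besov balls they are due to Maiorov and Ratsaby \cite{MR}, Yarotsky \cite{Y} and Siegel \cite{S}, and they use the bump functions contained in these balls. The closest result for general classes is that of Achour, Foucault, Gerchinovitz and Malgouyres \cite{AFGM}. For a uniformly bounded, not necessarily convex, class with $\epsilon_k(\cK)_{L_p}\gtrsim k^{-\alpha}$, $p<\infty$, it gives $E(\cK,\Sigma_n)_{L_p}\gtrsim n^{-2\alpha}[\log_2 n]^{-3\alpha}$. That argument does not apply to entropy numbers in the uniform norm or to classes of unbounded functions.

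Our proof has two steps. First we use the cutting lemma of discrete geometry to describe a random network output by few bits outside a random exceptional set, where $d+1$ independent exceptional sets rarely have a common point. Then we average independent elements of $\cK$ and show that the average retains a fixed share of the information carried by the summands. Random averages are familiar from Maurey's method \cite{P}, where they bound entropy from above. Here they bound it from below.

Notation and known facts are collected in \S\ref{S2}, and the two steps are carried out in \S\ref{S3} and \S\ref{S4}. We derive lower bounds for NN approximation in \S\ref{S5} and upper bounds for entropy numbers in \S\ref{S6}. Examples follow in \S\ref{S7}, closing remarks in \S\ref{S8}, and the proofs of two technical lemmas in \S\ref{S9}.

\section{Preliminaries}\label{S2}
Throughout, $\Omega=[0,1]^d$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ do not depend on the variables that tend to infinity. We write
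$$E(\cK,\Sigma)_X:=\sup_{f\in\cK}\,\inf_{g\in\Sigma}\|f-g\|_X.$$
The set $\cK$ is always bounded, and $R>0$ denotes a bound for the norms of its elements.

\subsection{Neural networks}
We fix a continuous piecewise linear function $\sigma:\R\to\R$ with breakpoints $\tau_1<\dots<\tau_q$, for example ReLU. For $W\ge2$ and $\ell\ge1$, let $\Sigma(W,\ell)$ consist of all functions
$$\Phi(y):=A^{(\ell)}\circ\bar\sigma\circ A^{(\ell-1)}\circ\dots\circ\bar\sigma\circ A^{(0)},\qquad y\in\R^P.$$
Here the $A^{(j)}$ are affine, each of the $\ell$ hidden layers has $W$ neurons, $\bar\sigma$ applies $\sigma$ to every coordinate, and $y$ lists the $P=(d+2)W+(\ell-1)W(W+1)+1$ weights and biases. We set
$$\Lambda:=\ell\min\{W,\lceil\log_2(W\ell)\rceil\},\qquad V:=P\Lambda,$$
and note that
\begin{equation}\label{Lam}
\log_2(W\ell)\le\Lambda,\qquad \ell\log_2W\le\Lambda,\qquad \log_2V\le C(d)\Lambda.
\end{equation}
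For $\Sigma_n:=\Sigma(W,n)$ with $W$ fixed, we have $P\asymp n$ and $V\asymp n^2$. For $\Xi_W:=\Sigma(W,1)$, we have $P\asymp W$ and $V\asymp W\log_2W$.

The {\it pre-activation} $z(y,x)$ of a neuron is the number to which it applies $\sigma$ when the input is $x$. Its {\it state} is the vector of signs, in $\{-,0,+\}$, of the numbers $z(y,x)-\tau_i$, $1\le i\le q$.

\subsection{Local norms}
Let $X$ be a Banach space of real functions on $\Omega$, possibly identified modulo null sets, which contains the Lipschitz functions. We call $X$ {\it local} if there are seminorms $\|\cdot\|_D$ on $X$, indexed by the Borel sets $D\subset\Omega$, such that
\begin{itemize}
\item[(L1)] $\|f\|_\Omega=\|f\|_X$ and $\|f\|_D\le\|f\|_{D\cup D'}\le\|f\|_D+\|f\|_{D'}$;
\item[(L2)] $\|g\|_D=0$ for every Lipschitz function $g$ that vanishes on $D$.
\end{itemize}
We say that $X$ has {\it index} $\theta\in[0,1]$ if there is $C_X\ge1$ such that
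\begin{itemize}
\item[(L3)] $\sum_{i=1}^s\|f\|_{D_i}\le C_Xs^\theta\|f\|_{D_1\cup\dots\cup D_s}$ for all $s\geq 1$ and all pairwise disjoint $D_1,\dots,D_s$.
\end{itemize}
By (L1), every local space has index $1$ with $C_X=1$.

The space $C(\Omega)$ is local with $\|f\|_D=\sup_D|f|$. Every Banach function lattice on $\Omega$ that contains the constants is local with $\|f\|_D=\|f\chi_D\|_X$. This covers Orlicz, Morrey, weighted and mixed norms. The space $W^1_p(\Omega)$ is local with $\|f\|_D^p=\int_D(|f|^p+|\nabla f|^p)$. By H\"older's inequality, $W^1_p(\Omega)$ and $L_p(\mu)$, where $\mu$ is a finite Borel measure on $\Omega$, have index $1-1/p$ with $C_X=1$.

In \S\ref{S3}--\S\ref{S6}, $X$ is a local space with index $\theta$.

\subsection{Entropy numbers}
The entropy number $\epsilon_k(\cK)_X$ is the infimum of the radii $\epsilon$ such that $\cK$ can be covered by $2^k$ balls of $X$ of radius $\epsilon$. A set is {\it $r$-separated} if its distinct elements are at distance greater than $r$. If $r<\epsilon_k(\cK)_X$, then $\cK$ has an $r$-separated subset with $2^k+1$ elements. Conversely, such a subset forces $\epsilon_k(\cK)_X\ge r/2$. Hence, for convex $\cK$,
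\begin{equation}\label{poly}
\epsilon_k(\cK)_X\le2\sup\{\epsilon_k(\cK_0)_X:\ \cK_0\subset\cK\text{ is the convex hull of a finite set}\}.
\end{equation}
The unit ball $B_Y$ of an $N$-dimensional subspace $Y\subset X$ satisfies
\begin{equation}\label{ball}
\tfrac12\,2^{-k/N}\le\epsilon_k(B_Y)_X\le4\cdot2^{-k/N},
\end{equation}
see \cite{CS}. The factor $1/2$ accounts for centers outside $Y$.

\subsection{Two facts from discrete geometry}
The first fact is due to Pollack and Roy \cite{PR}, see also \cite[Theorem 6.2.1]{M}.

\begin{theorem}\label{signs}
Partition $\R^\nu$ according to the signs, in $\{-,0,+\}$, of $N$ polynomials of degree at most $\gamma$, where $\gamma\geq1$. The parts have altogether at most $[50\gamma(1+N/\nu)]^\nu$ connected components.
\end{theorem}

The second is the cutting lemma of Chazelle and Friedman \cite{CF}, see also \cite[\S6.5]{M}.

\begin{theorem}\label{cut}
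There is $C_d\ge1$ with the following property. For every list of $N$ hyperplanes in $\R^d$, possibly with repetitions, and every $u>1$, the cube $\Omega$ is a union of at most $C_du^d$ nondegenerate closed simplices, the interior of each of which meets at most $N/u$ members of the list.
\end{theorem}

The usual statement concerns distinct hyperplanes and covers $\R^d$ by possibly unbounded simplices. To obtain the form above, intersect these with $\Omega$ and triangulate. Repetitions are handled by perturbing the hyperplanes, passing to a subsequence along which the vertices converge, and discarding degenerate limits. Repeating the whole list removes the usual restriction $u\le N$.

\section{Neural networks have short codes outside rare sets}\label{S3}
In this section the constants depend only on $d$ and $q$. We call a random element {\it simple} if it takes finitely many values, with rational probabilities. The next notion replaces the coverings used in \cite{PW1}.

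\begin{definition}
A set $\cK\subset X$ has $(v,\kappa,\eta)$-codes if the following holds for every simple random element $\xi$ of $\cK$. There are a map $c$, defined on the values of $\xi$ and taking at most $2^v$ values, and Borel sets $U(f)\subset\Omega$, depending only on $c(f)$, such that
\begin{itemize}
\item[\rm(C1)] $c(f)=c(f')$ implies $\|f-f'\|_{\Omega\setminus U(f)}\le\kappa$;
\item[\rm(C2)] $\Prob(x\in U(\xi))\le\eta$ for every $x\in\Omega$;
\item[\rm(C3)] $d+1$ independent copies of $U(\xi)$ have a common point with probability at most $\eta^{d+1}$.
\end{itemize}
\end{definition}

Taking $U=\emptyset$, we see that $\cK$ has $(k,2\delta,0)$-codes for every $\delta>\epsilon_k(\cK)_X$. To produce codes from networks we need two lemmas. A {\it test} is a function of $y\in\R^P$ of the form
$$\phi(y)=a+\sum_{i=0}^da_iz(y,x_i),\qquad a,a_i\in\R,\quad x_i\in\Omega,$$
where $z$ is either the output of the network or the pre-activation of one neuron. Its {\it answer} at $y$ is whether or not $\phi(y)\ge0$.

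\begin{lemma}\label{tests}
As $y$ runs over $\R^P$, any $N$ tests produce at most $(2N+1)^P2^{CP\Lambda}$ lists of answers.
\end{lemma}
\begin{Proof} See the Appendix. \end{Proof}

Call a simplex $\Delta\subset\Omega$ {\it regular for $y$} if, for every neuron and every $i$, the values of $z(y,\cdot)-\tau_i$ at the vertices of $\Delta$ are all nonnegative or all nonpositive. If this holds and $z(y,\cdot)$ is affine on $\Delta$, then so is $\sigma(z(y,\cdot))$. By induction over the layers, $\Phi(y)$ is affine on every regular simplex.

\begin{lemma}\label{planes}
There is an integer $1\le M\le2^{C\Lambda}$ such that for every $y$ one can find at most $M$ hyperplanes with the following property: a nondegenerate simplex in $\Omega$ whose interior meets none of them is regular for $y$.
\end{lemma}
\begin{Proof}
Fix $y$ and let $x$ vary. Once the states of all neurons in the first $j-1$ layers are specified, the $qW$ differences $z(y,x)-\tau_i$ in layer $j$ are given by affine functions of $x$. By Theorem \ref{signs}, each layer multiplies the number of joint states that occur by at most $(CW)^d$. Thus at most $\ell qW(CW)^{d\ell}\le2^{C'\Lambda}$ affine functions arise, see \eqref{Lam}. Take the zero sets of the nonconstant ones.

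If the interior of $\Delta$ meets none of these hyperplanes, induction over the layers shows that all states are constant there. By continuity, $\Delta$ is regular.
\end{Proof}

\begin{theorem}\label{codes}
There is an integer $C_0=C_0(d,q)$ such that, for every integer $t\ge\Lambda$, every bounded set $\cK\subset X$ has $(v,\kappa,\eta)$-codes with
$$v=C_0Pt,\qquad\kappa=3\big(E(\cK,\Sigma(W,\ell))_X+R2^{-t}\big),\qquad\eta=2^{-t}.$$
\end{theorem}
\begin{Proof}
Let $E:=E(\cK,\Sigma(W,\ell))_X$. Since $0$ is an output, $E\le R$. For each value $f$ of $\xi$ choose $y_f$ with $\|f-\Phi(y_f)\|_X\le E+R2^{-t}$. Then $\|\Phi(y_f)\|_X\le3R$.

List the hyperplanes given by Lemma \ref{planes} for all $y_f$, with multiplicities proportional to $\Prob(\xi=f)$. Apply Theorem \ref{cut} with $u=C_dM^{d+1}2^{(d+1)t}$. We obtain simplices $\Delta_1,\dots,\Delta_m$, with $m\le C_du^d\le2^{Ct}$, each of which fails to be regular for $y_\xi$ with probability at most $M/u$. The sets $\Omega_j:=\Delta_j\setminus\bigcup_{i<j}\Delta_i$ partition $\Omega$. Put
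$$U(f):=\bigcup\{\Omega_j:\ \Delta_j\text{ is not regular for }y_f\}.$$
Since $M/u\le2^{-t}$, (C2) holds. If $d+1$ independent copies of $U(\xi)$ intersect, then some $\Delta_j$ is irregular for all of them. This has probability at most $m(M/u)^{d+1}\le2^{-(d+1)t}$, which is (C3).

Next, apply Auerbach's lemma to the space of affine functions modulo the kernel of $\|\cdot\|_{\Omega_j}$. It gives linear functionals $\lambda_{j,0},\dots,\lambda_{j,d}$, some possibly zero, such that
\begin{equation}\label{auer}
\max_i|\lambda_{j,i}(g)|\le\|g\|_{\Omega_j}\le\sum_i|\lambda_{j,i}(g)|
\end{equation}
for all affine $g$. Each $\lambda_{j,i}(g)$ is a linear combination of the values of $g$ at the vertices of $\Delta_j$, and we use this formula to extend $\lambda_{j,i}$ to all continuous functions. By (L2), \eqref{auer} then holds for every Lipschitz $g$ that is affine on $\Delta_j$.

Let $h:=R2^{-t}/((d+1)m)$. We use the following tests:
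\begin{itemize}
\item $\pm(z(y,x)-\tau_i)$, for all neurons, all breakpoints and all vertices $x$ of the simplices;
\item $\lambda_{j,i}(\Phi(y))-\nu h$, for all $j,i$ and all integers $\nu$ with $|\nu|\le3(d+1)m2^t$.
\end{itemize}
Let $c(f)$ be the list of their answers at $y_f$. There are at most $2^{Ct}$ tests, so by Lemma \ref{tests} the map $c$ takes at most $2^{C_0Pt}$ values. The first group of tests determines which simplices are regular, and hence determines $U(f)$.

Suppose that $c(f)=c(f')$ and that $\Delta_j$ is regular. By \eqref{auer}, the numbers $\lambda_{j,i}(\Phi(y_f))$ and $\lambda_{j,i}(\Phi(y_{f'}))$ lie in $[-3R,3R]$. The second group of tests shows that they differ by at most $h$. Therefore $\|\Phi(y_f)-\Phi(y_{f'})\|_{\Omega_j}\le(d+1)h$. Summing over the regular simplices gives
$$\|f-f'\|_{\Omega\setminus U(f)}\le2(E+R2^{-t})+(d+1)mh\le\kappa,$$
which is (C1).
\end{Proof}

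\section{Entropy numbers of convex sets with codes}\label{S4}
A code says nothing about $f$ on $U(f)$, and this set may carry the whole norm of $f$, as it does for a narrow spike. We use convexity to control this part.

\subsection{Erasing a random set}
Let $\cA\subset X$ be $r$-separated with $2^k$ elements, and let $b\ge1$ be an integer. For a Borel set $Z$ and $f\in\cA$, put
$$\cA_Z(f):=\{f'\in\cA:\ \|f-f'\|_{\Omega\setminus Z}\le r/(8b)\}.$$
We call $f$ {\it $Z$-ambiguous} if $\cA_Z(f)$ has more than $2^{k-k/(2b)}$ elements.

\begin{lemma}\label{erase}
Let $k\ge8b$, let $\xi$ be uniformly distributed on $\cA$, and let $Z$ be a random Borel set with finitely many values, independent of $\xi$. Assume one of the following:
\begin{itemize}
\item[\rm(i)] $b$ independent copies of $Z$ have a common point with probability at most $16^{-b}$;
\item[\rm(ii)] $b=1$ and $\Prob(\|\xi\|_Z>r/4)\le1/16$.
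\end{itemize}
Then $\pi:=\Prob(\xi\text{ is $Z$-ambiguous})\le1/8$.
\end{lemma}
\begin{Proof}
For fixed $Z$, take a maximal family of $Z$-ambiguous elements whose mutual distances in $\|\cdot\|_{\Omega\setminus Z}$ exceed $r/(4b)$. Their sets $\cA_Z(f)$ are disjoint, so the family has at most $2^{k/(2b)}$ members. By maximality, the $Z$-ambiguous elements split into at most $2^{k/(2b)}$ groups, each of diameter at most $r/(2b)$ in this seminorm.

(i) Suppose that $Z^1\cap\dots\cap Z^b=\emptyset$. By (L1), two elements that share a group for each of $Z^1,\dots,Z^b$ are at distance at most $r/2$ in $X$, so they coincide. Hence at most $2^{k/2}$ elements are ambiguous for all of these sets. For independent copies $Z^1,\dots,Z^b$ of $Z$, Jensen's inequality in $\xi$ gives
$$\pi^b\le\Prob(\xi\text{ is ambiguous for each of }Z^1,\dots,Z^b)\le2^{-k/2}+16^{-b}\le8^{-b}.$$

(ii) By (L1), each group contains at most one $f$ with $\|f\|_Z\le r/4$. Hence $\pi\le2^{-k/2}+1/16\le1/8$.
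\end{Proof}

\subsection{The main inequality}
\begin{theorem}\label{chain}
Let $\cK\subset X$ be bounded and convex. Let $s\ge2$, $J\ge1$ and $k$ be integers, put $S:=s^J$ and $b:=d(J+1)+1$, and let $0\le\eta\le2^{-6b}/S$. Suppose that $\cK$ has $(v_j,\kappa_j,\eta)$-codes for $0\le j<J$, that it has $(v_J,\kappa_J,2^{-k}\eta)$-codes, and that
\begin{equation}\label{budget}
k\ge8b\Big(1+\sum_{j=0}^Js^{-j}v_j\Big).
\end{equation}
Then
\begin{equation}\label{chainineq}
\epsilon_k(\cK)_X\le64\,C_X\,b\,T,\qquad T:=\sum_{j=0}^{J-1}s^{(j+1)\theta}\kappa_j+S^\theta\kappa_J.
\end{equation}
If $X=L_p(\mu)$, $p<\infty$, one may instead take $b=1$ throughout, provided that $4R[16(J+1)S\eta]^{1/p}$ is added to the bound in \eqref{chainineq}.
\end{theorem}
\begin{Proof}
Suppose that the assertion fails, and choose $r$ strictly between the asserted bound and $\epsilon_k(\cK)_X$. Let $\cA\subset\cK$ be $r$-separated with $2^k$ elements. We equip the tuples $\mathbf f=(f_1,\dots,f_S)\in\cA^S$ with the uniform distribution.

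\smallskip\noindent\underline{\bf Step 1: labels.}
For $0\le j\le J$, divide $I:=\{1,\dots,S\}$ into consecutive {\it blocks of level $j$}, each of size $s^j$. The {\it parent} of a block is the block of the next level that contains it. By convexity, the average $f_B:=|B|^{-1}\sum_{i\in B}f_i$ over a block $B$ is a simple random element of $\cK$. Its distribution depends only on the level $j$ of $B$. Fix a code $(c_j,U_j)$ for this distribution, as provided by the hypothesis, and write $U_B:=U_j(f_B)$.

The {\it label} of $\mathbf f$ is the list of the values $c_j(f_B)$ over all blocks of all levels. There are at most $2^{Sv}$ labels, where $v:=\sum_{j=0}^Js^{-j}v_j$.

\smallskip\noindent\underline{\bf Step 2: the erased sets.}
For $i\in I$ and $j<J$, let $Z_{i,j}$ be the union of the sets $U_B$ over the blocks of level $j$ that do not contain $i$. Let $Z_{i,J}$ be the union of the sets $U_I$ over the $2^k$ tuples that agree with $\mathbf f$ outside position $i$. Then $Z_i:=\bigcup_{j=0}^JZ_{i,j}$ does not depend on $f_i$.

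For every $j$ and $x$ we have $\Prob(x\in Z_{i,j})\le S\eta$, and $d+1$ independent copies of $Z_{i,j}$ intersect with probability at most $(S\eta)^{d+1}$. For $j<J$ this follows from (C2), (C3) and a union bound over the blocks. For $j=J$ we use
$$\Prob(x\in Z_{i,J})\le\sum_{g\in\cA}\Prob(x\in U_I\mid f_i=g)=2^k\,\Prob(x\in U_I)\le\eta.$$
The same computation for $d+1$ copies gives the bound $2^{k(d+1)}(2^{-k}\eta)^{d+1}=\eta^{d+1}$.

A point common to $b=d(J+1)+1$ copies of $Z_i$ belongs, for some $j$, to $d+1$ of the copies of $Z_{i,j}$. So $b$ independent copies of $Z_i$ intersect with probability at most $(J+1)2^bS\eta\le16^{-b}$, and Lemma \ref{erase}(i) applies. In the $L_p$ variant we have $\mathbb E\|f_i\|_{Z_i}^p\le(J+1)S\eta R^p$. By Markov's inequality and the choice of $r$, Lemma \ref{erase}(ii) applies.

In both cases $f_i$ is $Z_i$-ambiguous with probability at most $1/8$. Call $\mathbf f$ {\it typical} if this happens for at most $S/4$ indices $i$. By Markov's inequality, there are at least $2^{Sk-1}$ typical tuples.

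\smallskip\noindent\underline{\bf Step 3: tuples with the same label.}
Fix a typical $\mathbf f$, and let the sets $U_B$ and $Z_i$ be those of $\mathbf f$. Let $\mathbf f'$ have the same label, and put $h_i:=f_i-f_i'$ and $h_B:=\sum_{i\in B}h_i$. By (C1),
$$\|h_B\|_{\Omega\setminus U_B}\le s^j\kappa_j\quad\text{for every block $B$ of level $j$}.$$
The sets $D_i:=U_{\{i\}}\setminus Z_i$ are pairwise disjoint. Moreover, $D_i$ is disjoint from $U_I$ and from every $U_B$ with $i\notin B$. We have the identity
$$h_i=h_I-\sum\{h_B:\ i\notin B,\ i\text{ lies in the parent of }B\}.$$
A block $B$ of level $j<J$ occurs in it for at most $s^{j+1}$ indices $i$. By (L3) and (L1), the sum of $\|h_B\|_{D_i}$ over these indices is at most $C_Xs^{(j+1)\theta}s^j\kappa_j$. There are $S/s^j$ blocks of level $j$. In the same way, $\sum_{i\in I}\|h_I\|_{D_i}\le C_XS^{1+\theta}\kappa_J$. It follows that $\sum_i\|h_i\|_{D_i}\le C_XST$. Since $\Omega\setminus Z_i\subset D_i\cup(\Omega\setminus U_{\{i\}})$, we obtain
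$$\frac1S\sum_{i\in I}\|h_i\|_{\Omega\setminus Z_i}\le C_XT+\kappa_0\le2C_XT<\frac14\cdot\frac r{8b}.$$
Thus $f_i'\in\cA_{Z_i}(f_i)$ for at least $3S/4$ indices $i$.

\smallskip\noindent\underline{\bf Step 4: counting.}
Since $\mathbf f$ is typical, for at least $S/2$ indices the element $f_i'$ lies in a set $\cA_{Z_i}(f_i)$ with at most $2^{k-k/(2b)}$ elements. There are at most $2^S$ choices for this set of indices. Hence at most $2^{S+Sk-Sk/(4b)}$ tuples have the label of $\mathbf f$. Counting the typical tuples by their labels, we find
$$2^{Sk-1}\le2^{Sv}\,2^{S+Sk-Sk/(4b)}.$$
This gives $k\le4b(v+1+1/S)<8b(1+v)$, which contradicts \eqref{budget}.
\end{Proof}

With $J=1$ we obtain two inequalities that involve a single architecture.

\begin{theorem}\label{two}
There is $C_1=C_1(d,q,C_X)$ with the following property. Let $\cK\subset X$ be bounded and convex, and let $E:=E(\cK,\Sigma(W,\ell))_X$. Then for all integers $s\ge1$, $t\ge\Lambda+\log_2s$ and $k\ge C_1Pt$,
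\begin{align}
\epsilon_k(\cK)_X&\le C_1s^\theta\big(\epsilon_{sk}(\cK)_X+E+R2^{-t}\big),\label{A}\\
\epsilon_k(\cK)_X&\le C_1P^\theta\big(E+R2^{-t}\big).\label{B}
\end{align}
\end{theorem}
\begin{Proof}
We apply Theorem \ref{chain} with $J=1$, so that $b=2d+1$. The number of summands is $S=16bs$ for \eqref{A} and $S=32bC_0P$ for \eqref{B}. In both cases $t_0:=t+6b+\lceil\log_2S\rceil\le Ct$ by \eqref{Lam}. We take $\eta=2^{-t_0}$, and at level $0$ we use Theorem \ref{codes} with $t_0$ in place of $t$. If $C_1$ is large, then $8b(1+v_0)\le k/2$ and $t_0\le k$.

For \eqref{A}, we use at level $1$ the $(sk,2\delta,0)$-codes with $\delta>\epsilon_{sk}(\cK)_X$. For \eqref{B}, we use at level $1$ Theorem \ref{codes} with $t_0+k$ in place of $t$, so that $v_1\le2C_0Pk$ and $\kappa_1\le\kappa_0$. In either case $8bv_1/S\le k/2$. Hence \eqref{budget} holds, and $\epsilon_k(\cK)_X\le64C_XbS^\theta(\kappa_0+\kappa_1)$. Both inequalities follow, the first by letting $\delta\downarrow\epsilon_{sk}(\cK)_X$.
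\end{Proof}

\section{Lower bounds for NN approximation with unrestricted parameters}\label{S5}
For $\alpha\ge0$ and $\beta\in\R$, let $\psi(k):=k^{-\alpha}[\log_2k]^\beta$, $k\ge2$. Then
\begin{equation}\label{psi}
\psi(sk)\le2^{|\beta|}s^{-\alpha}\psi(k),\qquad k\ge s\ge2.
\end{equation}
In Theorem \ref{two} take $t=\Lambda+\lceil\log_2s+(\alpha+2)\log_2V\rceil$. By \eqref{Lam}, there is an integer $L$, depending only on $s,\alpha,d,q,C_X$, such that for all $k\ge LV$
\begin{align}
\epsilon_k(\cK)_X&\le C_1s^\theta\big(\epsilon_{sk}(\cK)_X+E+RV^{-\alpha-2}\big),\label{A2}\\
\epsilon_k(\cK)_X&\le C_1P^\theta E+C_1RV^{-\alpha-1}.\label{B2}
\end{align}

\begin{theorem}\label{lower}
Let $\cK$ be a bounded convex subset of a local space $X$ with index $\theta$. The following hold with constants independent of $W\ge2$ and $\ell\ge1$:
\begin{itemize}
\item[\rm(i)] if $\epsilon_k(\cK)_X\asymp\psi(k)$ with $\alpha>\theta$, then $E(\cK,\Sigma(W,\ell))_X\gtrsim\psi(V)$;
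\item[\rm(ii)] if $\epsilon_k(\cK)_X\gtrsim\psi(k)$ with $\alpha\ge0$, then $E(\cK,\Sigma(W,\ell))_X\gtrsim P^{-\theta}\psi(V)$.
\end{itemize}
In particular, \eqref{intro1} holds under the assumption of {\rm(i)}.
\end{theorem}
\begin{Proof}
For (i), let $a\psi(k)\le\epsilon_k(\cK)_X\le a'\psi(k)$ with $a>0$. Since $\alpha>\theta$, we can fix $s\ge2$ with $C_12^{|\beta|}s^{\theta-\alpha}a'\le a/2$. For $k=LV\ge s$, \eqref{A2} and \eqref{psi} give
$$\tfrac a2\,\psi(LV)\le C_1s^\theta(E+RV^{-\alpha-2}).$$
As $\psi(LV)\asymp\psi(V)$ and $V^{-\alpha-1}=o(\psi(V))$, this proves (i) for large $V$. In the same way, \eqref{B2} with $k=LV$ proves (ii) for large $V$.

Only finitely many pairs $(W,\ell)$ remain. For each of them the error is positive, because $\Sigma(W,\ell)\subset\Sigma(W',\ell)$ for all $W'\ge W$.
\end{Proof}

The next consequence needs no assumption on decay. It shows that the error for any class is bounded from below by its Bernstein width of order $CV$.

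\begin{cor}
There are $C,c>0$, depending only on $d$ and $q$, such that every subspace $Y$ of a local space $X$ with $CV\le\dim Y<\infty$ satisfies $E(B_Y,\Sigma(W,\ell))_X\ge c$.
\end{cor}
\begin{Proof}
We use $\theta=1$ and $C_X=1$. Fix $s$ with $5C_1s2^{-s}\le1/8$, and apply \eqref{A} with $R=1$, $t=\Lambda+s$ and $k=\dim Y$. By \eqref{ball} we get $1/4\le C_1s(5\cdot2^{-s}+E)$, so $E\ge1/(8C_1s)$.
\end{Proof}

\section{Upper bounds for entropy numbers from NN approximation rates}\label{S6}
We now prove inequalities in the spirit of Carl \cite{C}. Nothing is assumed about the entropy numbers, and $\cK$ is not assumed to be compact.

\subsection{Fast rates}
\begin{theorem}\label{carl}
Let $\alpha>\theta$ and $\beta\in\R$. Let $(W_n,\ell_n)$ be architectures whose numbers $V_n$ increase to infinity, with $V_{n+1}/V_n$ bounded. There is $C$ such that every bounded convex $\cK\subset X$ satisfies
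$$\limsup_{k\to\infty}\frac{\epsilon_k(\cK)_X}{\psi(k)}\le C\limsup_{n\to\infty}\frac{E(\cK,\Sigma(W_n,\ell_n))_X}{\psi(V_n)}.$$
\end{theorem}
\begin{Proof}
We may assume that the upper limit on the right is finite. Let $\lambda$ exceed it, and fix $s\geq2$ with $C_12^{|\beta|}s^{\theta-\alpha}\le1/2$. For large $k$, take the largest $n$ with $LV_n\le k$, so that $V_n\asymp k$. By \eqref{A2} and \eqref{psi}, there are $k_0$ and $C'$, the latter independent of $\cK$ and $\lambda$, such that for every convex $\cK_0\subset\cK$
$$\frac{\epsilon_k(\cK_0)_X}{\psi(k)}\le\frac12\,\frac{\epsilon_{sk}(\cK_0)_X}{\psi(sk)}+C'\lambda,\qquad k\ge k_0.$$
If $\cK_0$ is the convex hull of a finite set, then $Q:=\sup_{k\ge k_0}\epsilon_k(\cK_0)_X/\psi(k)$ is finite by \eqref{ball}. Thus $Q\le Q/2+C'\lambda$ gives $Q\le2C'\lambda$. By \eqref{poly}, $\epsilon_k(\cK)_X\le4C'\lambda\psi(k)$ for all $k\ge k_0$.
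\end{Proof}

Taking $V_n\asymp n^2$ and $V_W\asymp W\log_2W$ gives the following statement.

\begin{cor}\label{fast}
Let $\cK\subset X$ be bounded and convex, and let $\beta\in\R$. Then
\begin{align*}
E(\cK,\Sigma_n)_X\lesssim n^{-\rho}[\log_2n]^\beta,\ \ \rho>2\theta\quad&\Rightarrow\quad\epsilon_k(\cK)_X\lesssim k^{-\rho/2}[\log_2k]^\beta,\\
E(\cK,\Xi_W)_X\lesssim W^{-\rho}[\log_2W]^\beta,\ \ \rho>\theta\quad&\Rightarrow\quad\epsilon_k(\cK)_X\lesssim k^{-\rho}[\log_2k]^{\beta+\rho}.
\end{align*}
Moreover, if $\epsilon_k(\cK)_X\gtrsim\psi(k)$ with $\alpha>\theta$, then \eqref{intro1} holds for infinitely many $n$ and $W$.
\end{cor}

The two entropy estimates are the ones obtained in \cite{PW1} for parameters bounded by a constant.

\subsection{Slow rates}
For slower rates we use networks of many depths at the same time.

\begin{theorem}\label{slow}
Let $\cK\subset X$ be bounded and convex, and let $E(\cK,\Sigma_n)_X\lesssim n^{-\rho}$ with $\theta<\rho<2\theta$. Then
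$$\epsilon_k(\cK)_X\lesssim k^{-(\rho-\theta)}[\log_2k]^{1+\theta}.$$
If $X=L_p(\mu)$, $p<\infty$, then $\epsilon_k(\cK)_X\lesssim k^{-(\rho-\theta)}$.
\end{theorem}
\begin{Proof}
Fix $a$ with $1/2<a<\theta/\rho$, and note that $a<1$. We apply Theorem \ref{chain} with $s=2$ and large $J$. We take $b=d(J+1)+1$ in general and $b=1$ in $L_p(\mu)$. For a constant $H$ to be chosen, put
$$k:=\Big\lfloor\frac{2^J}{Hb}\Big\rfloor,\qquad n_j:=\big\lceil k\,2^{-a(J-j)}\big\rceil\quad(0\le j\le J),\qquad\eta:=2^{-n_0}.$$
Since $a<1$, the number $k2^{-aJ}$ grows exponentially in $J$. Hence, for large $J$, we have $\eta\le2^{-6b-J}$ and $n_j\le2k2^{-a(J-j)}$. For the same reason, the additional term in the $L_p$ variant decays faster than any power of $k$.

At level $j$ we use Theorem \ref{codes} for $\Sigma_{n_j}$ with $t=Wn_j$. This is admissible, because $2^{-Wn_j}\le\eta$ and $2^{-Wn_J}\le2^{-2k}\le2^{-k}\eta$. It gives $v_j\le Cn_j^2$ and $\kappa_j\le Cn_j^{-\rho}$. As $2a>1$,
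$$\sum_{j=0}^J2^{-j}v_j\le4Ck^22^{-J}\sum_{j=0}^J2^{-(2a-1)(J-j)}\le\frac{C'k}{Hb},$$
with $C'$ independent of $H$ and $J$. So \eqref{budget} holds for $H=16C'$ and large $J$. As $a\rho<\theta$,
$$T\lesssim k^{-\rho}2^{J\theta}\sum_{j=0}^J2^{-(\theta-a\rho)(J-j)}\lesssim b^\theta k^{\theta-\rho}.$$
Thus $\epsilon_k(\cK)_X\lesssim b^{1+\theta}k^{\theta-\rho}$, where $b\lesssim\log_2k$ in general and $b=1$ in $L_p(\mu)$. The values of $k$ for consecutive $J$ have bounded ratios, so monotonicity of the entropy numbers extends the estimate to all $k$.
\end{Proof}

\section{Sharpness of the results}\label{S7}
In this section $\sigma$ is ReLU. The space $X$ is $L_p(\Omega)$ with $1<p<\infty$, or $C(\Omega)$, in which case we put $p=\infty$. We take $\theta=1-1/p$, and we assume that the fixed width of $\Sigma_n$ is sufficiently large in terms of $d$.

The unit ball of the Sobolev space of smoothness $\alpha d$ in $L_p$ has entropy numbers of order $k^{-\alpha}$, and its error of approximation by $\Sigma_n$ is $O(n^{-2\alpha})$, see \cite[\S1]{S}. So the rate $n^{-2\alpha}$ in \eqref{intro1} and the first line of \eqref{intro2} cannot be improved. For the other ranges we use convex hulls of multiples of the unit vectors of $\ell_p$. These are standard examples in entropy theory, see for instance \cite{CKP}, and we realize them by hat functions.

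For $\nu\ge1$, divide $[2^{-\nu},2^{1-\nu}]$ into $N_\nu:=2^{2^\nu}$ equal intervals. Let $h_{\nu,j}$ be the symmetric hat function of $x_1$ supported on the middle half of the $j$-th interval, normalized in $X$. These functions are isometrically equivalent to the unit vectors of $\ell_p$.

\begin{lemma}\label{hats}
Let $M\ge1$, and let $z_1,\dots,z_{N_\nu}$ be nonnegative integers with sum at most $M$. Then $\sum_jz_jh_{\nu,j}$ is the output of a ReLU network of width at most $C$ and depth at most $C(2^\nu+\sqrt{M2^\nu})$, where $C$ is an absolute constant.
\end{lemma}
\begin{Proof} See the Appendix. \end{Proof}

\begin{prop}\label{examples}
{\rm(i)} For every sequence $0<\delta_k\le1$ that tends to zero, there is a compact convex $\cK\subset X$ with
$$\epsilon_k(\cK)_X\ge\delta_k/2,\qquad E(\cK,\Sigma_n)_X\lesssim n^{-\theta},\qquad E(\cK,\Xi_W)_X\lesssim W^{-\theta}.$$
{\rm(ii)} For every $0<\alpha<\theta$, there is a compact convex $\cK\subset X$ with
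$$\epsilon_k(\cK)_X\asymp k^{-\alpha},\qquad E(\cK,\Sigma_n)_X\lesssim n^{-\alpha-\theta},\qquad E(\cK,\Xi_W)_X\lesssim W^{-\theta}.$$
\end{prop}
\begin{Proof}
For a nonincreasing sequence $0<a_\nu\le1$ that tends to zero, the set
$$\cK:=\Big\{\sum_{\nu,j}a_\nu c_{\nu,j}h_{\nu,j}:\ c_{\nu,j}\ge0,\ \sum_{\nu,j}c_{\nu,j}\le1\Big\}$$
is compact and convex. It contains $N_\nu$ points at mutual distances at least $a_\nu$. Hence $\epsilon_k(\cK)_X\ge a_\nu/2$ for $2^{\nu-1}\le k<2^\nu$. We shall use the inequality
\begin{equation}\label{interp}
\|c\|_{\ell_p}\le\|c\|_{\ell_\infty}^\theta\|c\|_{\ell_1}^{1/p}.
\end{equation}
It shows that keeping only the terms with $c_{\nu,j}>1/n$ causes an error of at most $n^{-\theta}$. There are fewer than $n$ such terms, and a combination of $n$ hat functions belongs to $\Xi_{3n}$ and to $\Sigma_n$. The choice $a_\nu=\sup\{\delta_k:k\ge2^{\nu-1}\}$ proves (i).

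For (ii), let $a_\nu=2^{-\nu\alpha}$. It remains to bound the entropy numbers and the DNN error from above. Given $n\geq2$ and $Q\ge1$, for each $\nu$ with $2^\nu\le n$ round the $c_{\nu,j}$ down to multiples of $1/M_\nu$, where
$$M_\nu:=\big\lceil Q(n/2^\nu)^{\alpha/\theta}\big\rceil.$$
By \eqref{interp}, the error for a given $\nu$ is at most $Q^{-\theta}n^{-\alpha}(\sum_jc_{\nu,j})^{1/p}$. The supports are disjoint, so the total rounding error is at most $Q^{-\theta}n^{-\alpha}$.

First take $Q=1$ and discard the terms with $2^\nu>n$, whose sum has norm at most $n^{-\alpha}$. Since $\alpha<\theta$, the number of functions obtained is at most $\prod_{2^\nu\le n}(N_\nu+1)^{M_\nu}\le2^{Cn}$. Hence $\epsilon_k(\cK)_X\lesssim k^{-\alpha}$.

Next take $Q=n$. Among the terms with $2^\nu>n$, keep those with $c_{\nu,j}>1/n$. The total error is at most $2n^{-\alpha-\theta}$. A sum of outputs is computed by placing the networks one after another, with extra channels for $x_1$ and for the partial sum. By Lemma \ref{hats}, the approximant is the output of a network of bounded width and of depth at most
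$$n+C\sum_{2^\nu\le n}\Big(2^\nu+n(2^\nu/n)^{(1-\alpha/\theta)/2}\Big)\lesssim n.$$
This proves (ii).
\end{Proof}

Part (ii), with $\rho=\alpha+\theta$, shows that the exponent $\rho-\theta$ in Theorem \ref{slow} is sharp. It also shows that both estimates in \eqref{intro1} fail for every $0<\alpha<\theta$. Part (i) shows that rates $\rho\le\theta$ imply no rate for the entropy numbers. With $\delta_k=1/\log_2(k+1)$, it shows that $P^{-\theta}$ in Theorem \ref{lower}(ii) cannot be replaced by a larger power of $P$.

\begin{remark}\label{needed}
{\rm Each of our three restrictions excludes examples in which a network of fixed size has zero error on a compact set with arbitrarily slowly decaying entropy numbers.

{\it Convexity.} The compact set $\{0\}\cup\{a_\nu h_{\nu,j}\}_{\nu,j}$ lies in $\Xi_3$, and it satisfies the entropy estimate of Proposition \ref{examples}(i).

{\it Locality.} Let $g_j$ be hat functions of $x_1$ with disjoint supports and $\|g_j\|_{L_2}\le4^{-j}$, and with $g_j(x^{(j)})=1$ for some points $x^{(j)}\in\Omega$. Let $(u_j)$ be dense in the unit sphere of $\ell_2$. The map $f\mapsto(f,\sum_j2^{-j}f(x^{(j)})u_j)$ embeds $C(\Omega)$ continuously in $L_2(\Omega)\oplus\ell_2$. It sends $2^jg_j$ to within $2^{-j}$ of $(0,u_j)$. So the closure of $\Xi_3$ contains the infinite-dimensional subspace $\{0\}\oplus\ell_2$.

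{\it The activation function.} Maiorov and Pinkus \cite{MP} constructed an analytic sigmoidal function for which the outputs of one fixed architecture with two hidden layers are dense in $C(\Omega)$.}
\end{remark}

\section{Conclusion}\label{S8}
For piecewise linear networks, convex classes and local norms, the Carl's type inequalities of \cite{PW1} hold with no bound on the parameters when the entropy exponent exceeds the index $\theta$ of the norm. In this range the entropy numbers alone give the lower bound $n^{-2\alpha}$ for deep networks, also in the uniform norm.

Below the threshold, large parameters do help. In $C(\Omega)$ and in $L_p(\Omega)$, $1<p<\infty$, the largest exponent with which deep ReLU networks can approximate a convex class with $\epsilon_k(\cK)_X\asymp k^{-\alpha}$ is $\alpha+\max\{\alpha,\theta\}$. By \cite{PW1}, polynomially bounded parameters allow at most $2\alpha$.

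Two questions remain open. We do not know whether the logarithm in Theorem \ref{slow} is needed in the uniform norm. At the critical rate $\rho=2\theta>0$, our results give only $\epsilon_k(\cK)_X\lesssim k^{-\gamma}$ for every $\gamma<\theta$.

\section{Appendix}\label{S9}
\noindent{\bf Proof of Lemma \ref{tests}:}
We combine Warren's reduction to connected components \cite{Wa} with the counts of activation patterns in \cite{GJ,BHLM}.

Let $\phi_1,\dots,\phi_N$ be the tests, and choose one $y$ for each list of answers. If the numbers $\delta_i<0$ are close enough to zero, then at the chosen points $\phi_i\ge0$ implies $\phi_i>\delta_i$, and $\phi_i<0$ implies $\phi_i<\delta_i$. The tests are locally Lipschitz, so any $P+1$ of them map $\R^P$ onto a null set in $\R^{P+1}$. We may therefore assume that no $y$ satisfies more than $P$ of the equations $\phi_i(y)=\delta_i$. It suffices to count the vectors $\omega\in\{-1,1\}^N$ for which
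$$F_\omega:=\{y:\ \omega_i(\phi_i(y)-\delta_i)\ge0\text{ for all }i\}\ne\emptyset.$$

Given such an $\omega$, choose $y\in F_\omega$ for which $I:=\{i:\phi_i(y)=\delta_i\}$ is as large as possible. Let $\Gamma$ be the connected component of $Y_I:=\{y':\phi_i(y')=\delta_i,\ i\in I\}$ that contains $y$. By the choice of $I$, the inequalities with $i\notin I$ are strict on $\Gamma\cap F_\omega$. So this set is both open and closed in $\Gamma$, and it equals $\Gamma$. Consequently $\omega$ is determined by $I$, $\omega|_I$ and $\Gamma$. Since $|I|\le P$, there are at most $(2N+1)^P$ pairs $(I,\omega|_I)$. It remains to show that $Y_I$ has at most $2^{CP\Lambda}$ components.

The tests with $i\in I$ involve at most $(d+1)P$ points of $\Omega$. Partition $\R^P$ according to the states of all neurons at these points. A neuron has at most $2q+1$ states, so there are at most $(2q+1)^{(d+1)PW\ell}$ parts. For a second bound, fix the states in the first $j-1$ layers. The states in layer $j$ are then given by the signs of at most $q(d+1)PW$ polynomials in $y$ of degree at most $j$. Applying Theorem \ref{signs} layer by layer, we find at most $(CW\ell)^{P\ell}$ parts. The smaller of the two bounds is at most $2^{C'P\Lambda}$.

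Each part is defined by prescribing the signs of at most $q(d+1)PW\ell$ polynomials of degree at most $\ell$. On it, the tests with $i\in I$ are polynomials of degree at most $\ell+1$. By Theorem \ref{signs}, the part meets $Y_I$ in at most $(CW\ell^2)^P$ components. Summing over the parts and using \eqref{Lam} finishes the proof. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{hats}:}
We use a theorem of Siegel \cite[\S3]{S}: if $z\in\mathbb Z^N$ and $\|z\|_{\ell_1}\le M$, then there is a univariate ReLU network $g$ of width $17$ with $g(j)=z_j$ for $1\le j\le N$. Its depth is at most $C\sqrt{M(1+\log(N/M))}$ if $N\ge M$, and at most $C\sqrt{N(1+\log(M/N))}$ if $N<M$. For $N=N_\nu$, both quantities are $O(\sqrt{M2^\nu})$.

We also use the standard extraction of binary digits. Given a number $w$, for $i=m-1,\dots,0$ compute
$$e_i:=\min\{1,(4(w-2^i)+1)_+\}$$
and replace $w$ by $w-2^ie_i$. This requires bounded width and depth $O(m)$, and always $e_i\in[0,1]$. If the initial $w$ lies in $[0,2^m)$ and has fractional part at most $3/4$, then the $e_i$ are the binary digits of $\lfloor w\rfloor$.

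Let $u$ be the increasing affine function of $x_1$ that maps $[2^{-\nu},2^{1-\nu}]$ onto $[0,N]$, truncated to $[0,N]$. Up to a common factor, $h_{\nu,j}$ equals $H_j:=(1-4|u-j+\frac12|)_+$. Let $G$ be the $(2^\nu+1)$-fold iterate of the map $w\mapsto1-|2w-1|$, evaluated at $u/N$. Then $\chi:=\sum_jH_j=(2G-1)_+$ is computed in depth $O(2^\nu)$.

Extract $2^\nu$ digits from $u$. On the support of $H_j$ they represent $j-1$, so an application of $g$ produces a function that equals $z_j$ there. Extract $\lceil\log_2(M+1)\rceil$ digits $e_i$ from this function, and output
$$\sum_i2^i(e_i+\chi-1)_+.$$
Where $\chi=0$, this vanishes because $e_i\le1$. Where $H_j>0$, it equals $z_jH_j$. So the output is $\sum_jz_jH_j$. The digits can be accumulated as they are produced, so only a bounded number of values is carried from layer to layer. The total depth is $O(2^\nu+\sqrt{M2^\nu})$. \hfill$\Box$

\end{document}
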